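# Lower Bounds for Linear-Time Sink Finding in Grids

Claude

*Autonomous unpublished manuscript*

**Abstract** For fixed $n$, the sink of a unique sink orientation of the $n$-dimensional $(z\times\dots\times z)$-grid can be found with an expected number of $O(z)$ edge evaluations. We ask how small the coefficient of $z$ can be. For randomized algorithms whose error probability tends to zero as $z\to\infty$, we show that the optimal coefficient lies between $\frac34n^2-O(n^{3/2})$ and $\lceil\frac34n^2\rceil$. The lower bound holds for acyclic orientations. For the expected cost of error-free algorithms, we prove the same upper bound and a lower bound of $n(n+1)/4$.

We also show that the factorial coefficients of the two algorithms of Gärtner, Morris and Rüst are inherent. No choice of blocks improves PRODUCT, and the bound for RANDOMFACET is tight up to a factor $2^{O(n)}$, even on generalized linear complementarity problems over P-matrices with blocks of size at most $z$.

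## 1 Introduction

Take $n$ disjoint finite sets, called *blocks*. The vertices of the *grid* are the ways of selecting one element from each block, and two vertices are adjacent if they disagree in a single block. A *unique sink orientation* (USO) directs the edges so that every nonempty subgrid has exactly one sink. Gärtner, Morris and Rüst [8] introduced these orientations as a common model for linear programming (LP) over products of simplices and for generalized linear complementarity problems over P-matrices (PGLCP).

The algorithmic task is to find the sink with few *edge evaluations*, each of which reveals the direction of one edge. Suppose that $n$ is fixed and that the blocks have size at most $z$. The algorithms PRODUCT and RANDOMFACET of [8] need an expected number of at most about $e\,n!\,z$ evaluations. Gärtner, Matoušek, Rüst and Škovroň [7] showed that Clarkson's method [5] applies as well. It makes up to $n+1$ passes over all elements, which lowers the coefficient of $z$ to about $n^2$.

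We know of no earlier lower bound on this coefficient beyond the obvious $\Omega(n)$. For cubes ($z=2$), Baligács, Disser and Mosis [1] recently proved a lower bound of $n^{\Omega(\log n)}$; see Hansen and Zwick [10] for upper bounds. Such results concern the part of the cost that does not grow with $z$. Deterministic algorithms for grids were studied by Barba et al. [2].

### 1.1 Statement of Results

#### 1.1.1 The Optimal Coefficient

Consider grids with $n$ blocks of size $z$. Let $c_n$ be the infimum of all $c$ for which some randomized algorithm makes at most $cz$ edge evaluations and has worst-case error probability tending to zero as $z\to\infty$. We prove (Theorems 3.3 and 4.3) that

$$\tfrac34n^2-50n^{3/2}\;\le\;c_n\;\le\;\left\lceil\tfrac34n^2\right\rceil .$$

Thus Clarkson's method can be improved by a quarter on grids, and asymptotically by no more, even if the orientation is acyclic.

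The two bounds have a common explanation. In Clarkson's method, the current vertex contains an element from every earlier pass. If some pass contributes exactly one element, the block of that element need not be searched. To prevent this, every pass must contribute two elements, and a vertex has room for only $n/2$ such pairs. The lower bound comes from an adversary who builds up these pairs and then uses them up one by one.

The upper bound also holds for the expected cost of an error-free algorithm. In that measure we prove only the lower bound $n(n+1)/4$, which holds already for LP-induced orientations (Theorem 4.4). The leading constant for the expected cost remains open, as does the question whether PGLCP-induced orientations can force the constant $3/4$.

#### 1.1.2 PRODUCT and RANDOMFACET

PRODUCT always works on a largest block. The authors of [8] conjectured that no other choice is better. We prove this (Theorem 5.1), so the coefficient $\lfloor e\,n!\rfloor-1$ cannot be lowered in this way.

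For RANDOMFACET, [8] gives an upper bound of the same order. Its relative for LP-type problems has a coefficient of only $2^{O(n)}$ [14], and the lower bounds of Matoušek [11] and of Friedmann, Hansen and Zwick [6] use acyclic instances. We construct PGLCP instances with blocks of size at most $z$ on which the coefficient is at least $n!/(12^nn^{17})$, for $n\ge18$ (Theorem 5.2).

## 2 Basics

We follow the notation of [8]. The blocks $\Pi_1,\dots,\Pi_n$ partition $[N]$, and $S_i=S\cap\Pi_i$. A *vertex* is a set $J$ with one element in each block; we also write $J_i$ for that element. For $j\in\Pi_i\setminus J$, the neighbor $J\triangleright j$ is obtained by replacing $J_i$ with $j$. The *outmap* is $s(J)=\{j: J\to J\triangleright j\}$.

If $S$ contains a vertex, then $\operatorname{sink}(S)$ is the unique vertex $J\subseteq S$ with $s(J)\cap S=\emptyset$. Uniqueness in the subgrid spanned by $J\cup K$ gives

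$$K=\operatorname{sink}(S),\quad J\subseteq S,\quad J\ne K\quad\Longrightarrow\quad s(J)\cap K\neq\emptyset. \tag{1}$$

We write a PGLCP as a system

$$x_i=\min_{j\in\Pi_i}\ell_j(x),\qquad i\in[n], \tag{2}$$

with affine functions $\ell_j$ on $\mathbb R^n$. The data $(A,c)$ of [8] are given by $c_j-x^TA_j=\ell_j(x)-x_i$ for $j\in\Pi_i$. Each vertex $J$ selects a linear system $x_i-\ell_{J_i}(x)=0$. *Property P* holds if all these systems have positive determinant, and we then denote their solutions by $x^J$.

By [8, Theorem 2.4], property P implies that (2) has a unique solution, also after restriction to a subgrid. If the constant terms are generic, the rule

$$j\in s(J)\iff \ell_j(x^J)<x^J_i\qquad (j\in\Pi_i)$$

defines a USO. It is *LP-induced* if some vector $b$ satisfies $A_J^{-1}b>0$ for all $J$.

In Sects. 3 and 4, all blocks have size $z$. The notation $O_n(\cdot)$ hides factors that depend on $n$.

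## 3 The Algorithm SCAN

To *scan* block $i$ at a vertex $K$ means to compute $s(K)\cap\Pi_i$. This takes fewer than $z$ evaluations. The following lemma identifies scans that can be omitted.

**Lemma 3.1** *Let $J,K$ be vertices with $K=\operatorname{sink}(J\cup K)$ and $s(J)\cap K=\{K_i\}$. Then $s(K)\cap\Pi_i\subseteq s(J)$.*

*Proof* Let $j\in s(K)\cap\Pi_i$, and note that $j\notin J\cup K$. Put $L=\operatorname{sink}(J\cup K\cup\{j\})$. If $j\notin L$, then $L=K$, contradicting $j\in s(K)$. So $j\in L$, and therefore $K_i\notin L$.

Hence $L$ is also the sink of $S=(J\cup K\cup\{j\})\setminus\{K_i\}$. This set contains $J\ne L$, so it meets $s(J)$. The only possible common element is $j$. □

The algorithm below is Clarkson's [5], with two changes: block 1 is treated separately, and Lemma 3.1 is used to skip blocks.

**Algorithm 3.2** (SCAN) Let $W$ be any vertex, and let $r=\lceil\sqrt N\rceil$. For $t=0,1,\dots$, perform the following round, computing sinks by PRODUCT.

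1. Add a uniformly random $r$-subset of $[N]\setminus W$ to $W$ (all of $[N]\setminus W$ if it is smaller).
2. Compute $L=\operatorname{sink}(W)$, scan block 1 at $L$, and add $s(L)\cap\Pi_1$ to $W$.
3. Compute $K^t=\operatorname{sink}(W)$. Call block $i$ *closed* if $K^t\cap V_u=\{K^t_i\}$ for some $u<t$.
4. Scan at $K^t$ all blocks $i\ge2$ that are not closed. Let $V_t$ be the set of elements of $s(K^t)$ found.
5. If $V_t=\emptyset$, return $K^t$. Otherwise add $V_t$ to $W$.

**Theorem 3.3** *SCAN finds the sink of any USO with at most $\lceil3n^2/4\rceil$ scans and an expected number of $O_n(\sqrt z)$ further evaluations. In particular, $c_n\le\lceil3n^2/4\rceil$.*

*Proof* We first show that $K^t=\operatorname{sink}(W\cup\Pi_1)$. This is clear if $s(L)\cap\Pi_1=\emptyset$. Otherwise, by (1), that sink contains an element of $s(L)\cap\Pi_1$. It is then contained in $W$ after step 2, so it equals $K^t$.

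Next, $V_t=s(K^t)$ by induction on $t$. We have just seen that $s(K^t)$ misses block 1. For a closed block $i$, Lemma 3.1 gives $s(K^t)\cap\Pi_i\subseteq V_u\subseteq W$, so this set is empty as well. Correctness follows.

In round $t$, the sets $V_0,\dots,V_{t-1}$ are pairwise disjoint and miss block 1. By (1), each of them meets $K^t$. Hence $t\le n-1$. If $a$ of them meet $K^t$ in exactly one element, then $a$ blocks are closed, and $a+2(t-a)\le n-1$. The number of scans is therefore at most

$$\sum_{t=0}^{n-1}\min\{n,\;2(n-t)-1\}=\left\lceil\tfrac34n^2\right\rceil .$$

The size of $W$ is bounded by the usual sampling argument [5, 9]. Let $W'$ be $W$ or $W\cup\Pi_1$ at the start of a round, and let $Q$ be an $(r+1)$-subset of $[N]\setminus W$. If $j\in Q$ lies in $s(\operatorname{sink}(W'\cup (Q\setminus\{j\})))$, then $j\in\operatorname{sink}(W'\cup Q)$. So each $Q$ has at most $n$ such elements. By double counting, both $|s(L)|$ and $|s(K^t)|$ have expectation at most $nN/(r+1)$.

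The final set $W$ thus has expected size $O_n(\sqrt z)$. Each of the at most $2n$ calls of PRODUCT has expected cost $O_n(|W|)$ by [8, Lemma 3.4]. The bound on $c_n$ follows from Markov's inequality. □

## 4 Lower Bounds for All Algorithms

### 4.1 Inspection Rules

An *inspection rule* assigns to every $S\subseteq[N]$ a set $I(S)\subseteq[N]$ such that

- **(I1)** if $S'\cap I(S)=S\cap I(S)$, then $I(S')=I(S)$, and
- **(I2)** the set $B(S):=S\cap I(S)$ has at most one element in each block.

Condition (I1) partitions the subsets of $[N]$ into intervals, as in the description of nondegenerate violator spaces by Brise and Gärtner [4]. Condition (I2) allows us to pass to the grid. For a vertex $J$ and $j\in\Pi_i\setminus J$, define

$$j\in s(J)\iff j\in I(J),\ \text{ or }\ B(J)\cap\Pi_i=\emptyset\text{ and }j<J_i .$$

**Lemma 4.1** *This is the outmap of a USO. The sink of $S$ consists of $B(S)$ and the smallest element of $S_i$ for every block $i$ that $B(S)$ misses.*

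*Proof* Suppose that $J\subseteq S$ and $s(J)\cap S=\emptyset$. Then $S$ agrees with $J$ on $I(J)$. So $B(S)=B(J)$, and $J$ is the vertex described.

Conversely, the vertex $J$ described agrees with $S$ on $I(S)$. So $I(J)=I(S)$, and $s(J)\cap S=\emptyset$. Applying this to single edges shows that each edge receives exactly one direction. □

We identify the evaluation of an edge $\{J,J'\}$ with the *query* $S=J\cup J'$. A query compares two elements of one block. The *winner* is the element of $B(S)$ in that block if there is one, and the smaller element otherwise. The other element is the *loser*.

### 4.2 A Family of Acyclic Orientations

A *clause system* is a family of disjoint singletons and pairs whose elements all lie in different blocks. We use the following notation:

- $X$ is the union of the clauses;
- $b$ is the number of pairs;
- $f$ is the number of *free* blocks, meaning those that miss $X$;
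- $U$ is the family of all sets that meet every clause.

We start with one fixed pair and put $I(S)=X$ for $S\notin U$. We then perform a sequence of long steps, followed by short steps until no pair is left. Each step replaces $U$ by a subfamily $U'$ and defines $I$ on $U\setminus U'$. On the final family $U$, we put $I(S)=X$. Postponing the orientation of a shrinking region is an idea of Schurr and Szabó [13].

The elements named in the construction are called *special*. They are all distinct.

**Short step.** Choose a pair $\{a,a'\}$ of the system and an element $y$ in the block of $a$. Replace the pair by the singletons $\{a'\}$ and $\{y\}$. For $S\in U\setminus U'$, put $I(S)=X$ if $a'\notin S$, and $I(S)=X\cup\{y\}$ otherwise. Here and below, $X$ refers to the system before the step.

**Long step.** Let $m=\lfloor\sqrt n\rfloor$. Choose

- pairs $Y_1,\dots,Y_m$ and a *guard* $g$, in $2m+1$ different free blocks;
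- a pair $\{a,a'\}$ of the system and an element $y$ in the block of $a$;
- a set $T\subseteq[m]$ with $1\in T$.

Replace $\{a,a'\}$ by the singletons $\{a'\},\{y\},\{g\}$, and add the pairs $Y_r$ with $r\in T$. The blocks of the other pairs $Y_r$ remain free.

The *level* $\lambda$ of $S$ is the first $r$ with $S\cap Y_r=\emptyset$, where $Y_{m+1}=\emptyset$. Write $X_r=X\cup Y_1\cup\dots\cup Y_r$. For $S\in U\setminus U'$, define $I(S)$ as follows.

| Case | Condition | $I(S)$ |
|---|---|---|
| 1 | $\lambda\in T$ or $a'\notin S$ | $X_\lambda$ |
| 2 | $\lambda\notin T$, $a'\in S$, $y\notin S$ | $X_\lambda\cup\{y\}$ |
| 3 | $\lambda\notin T$, $a',y\in S$, $g\notin S$ | $(X_\lambda\setminus\{a\})\cup\{y,g\}$ |
| 4 | $\lambda\notin T$, $a',y,g\in S$ | $(X_m\setminus\{a\})\cup\{y,g\}$ |

The long step is designed for the following situation. An algorithm can discover $Y_1,\dots,Y_m$ in turn by searching only the free blocks. If it neglects the blocks of the old pairs at some levels, then $y$ makes the pairs found at those levels worthless. The guard prevents $y$ alone from affecting edges in other blocks. Without it, one query could test many candidates for $y$ at once.

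**Lemma 4.2** *The construction yields an inspection rule, and the resulting USO is acyclic.*

*Proof* Within one step, $a$ and $y$ are the only inspected elements that share a block, and $a$ is not inspected when $y\in B(S)$. This gives (I2).

For (I1), let $S\in U\setminus U'$ in a long step, and let $S'$ agree with $S$ on $I(S)$. Then $S'\in U$, because $a$ is left uninspected only when $a'\in S$. The set $S'$ has the same level as $S$ and satisfies the same condition in the table. In every case, some clause of the new system is contained in $I(S)$ and missed by $S$. Hence $S'\notin U'$, and $I(S')=I(S)$. The same reasoning applies to short steps, and the initial and final definitions clearly satisfy (I1).

For acyclicity, let $\rho(S)$ count the successive families $U$ that contain $S$. If $I(S)$ was defined in a long step, give $S$ the *height*

$$\bigl(\rho(S),\ |S\cap(X\setminus\{a\})|,\ \lambda,\ \text{case number},\ |B(S)|\bigr).$$

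Otherwise use $(\rho(S),0,0,0,|B(S)|)$. Sets that agree with $S$ on $I(S)$ have the same height as $S$.

Adding an element of $I(S)\setminus S$ increases the height lexicographically. Indeed, in a long step the first three entries cannot decrease while $\rho$ is unchanged, and $\rho$ itself never decreases. If all three stay the same, the case number cannot decrease. If that also stays the same, $|B(S)|$ grows. Outside long steps, either $\rho$ or $|B(S)|$ grows.

Now consider an arc $J\to J\triangleright j$. Its head has the height of $J\cup\{j\}$. If $j\in I(J)$, the height increases along the arc. Otherwise the height is unchanged and the sum of the elements of the vertex decreases. So there is no directed cycle. □

### 4.3 The Adversary

**Theorem 4.3** *For every $n$ there is $\delta_n>0$ such that the following holds for all sufficiently large $z$. Any randomized algorithm that makes at most $(\frac34n^2-50n^{3/2})z$ edge evaluations fails, on some acyclic USO, with probability at least $\delta_n$.*

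The number $\delta_n$ is small, but it does not depend on $z$. The lower bound on $c_n$ follows.

*Proof* We may assume that the bound is nonnegative, so $n$ is large. Fix a deterministic algorithm that obeys it. We describe a randomized adversary who carries out the construction of Sect. 4.2 while answering queries. It performs long steps as long as $f\ge16n/m$, and short steps afterwards. Since $1\in T$, we have $b\ge1$ throughout the long steps. There are at most $n/2$ steps and at most $n^2$ special elements.

*Answers.* A query $S\notin U$ is answered by the part of the rule that is already defined. For $S\in U$, the adversary uses a provisional set $B^\circ(S)$ in place of $B(S)$. During a short step, $B^\circ(S)=S\cap X$. During a long step,

$$B^\circ(S)=S\cap(X\cup Y_1\cup\dots\cup Y_{\lambda^\circ-1}).$$

Here the *provisional level* $\lambda^\circ$ is the first $r$ such that $Y_r$ is not yet chosen or is disjoint from $S$.

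*Choices.* Every element is chosen uniformly among the non-special elements that satisfy the stated conditions. Once the algorithm has stopped, the adversary completes the construction without waiting.

A long step proceeds as follows.

1. For $r=1,\dots,m$, consider the $f-2r+2$ free blocks not used by $Y_1,\dots,Y_{r-1}$. Wait for $(f-2r)z$ further queries that compare elements of these blocks. Then choose the two elements of $Y_r$ in turn, in two different such blocks, among the elements that did not lose during this waiting period.
2. Let $D$ count the queries of this step that compared elements in the $2b$ blocks of the old pairs, and put $d=D/(2bz)$. Choose $y$ in these blocks among the elements that lost fewer than $d+1$ times during this step. This determines $a$ and $a'$.
3. Let $T$ consist of $1$ and the provisional levels of those queries $S\in U$ of this step in which $y$ lost. Choose $g$ in the first unused free block.

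In a short step, wait for $(2b-1)z$ further queries that compare elements in the blocks of the pairs. Then choose $y$ in these blocks among the elements that did not lose during this step.

For large $z$, every choice has at least $z/n^2$ options. For item 2, this follows from Markov's inequality: since $d\le n^2/2$, at least $2bz/(d+1)\ge2z/n^2$ elements lost fewer than $d+1$ times. All other choices have at least $z-n^2$ options.

**Claim 1** *The algorithm stops before the last special element is chosen.*

Suppose not, so that all waiting periods are completed. Put

$$q=f+2b,\qquad \Phi=\frac{qf}{2}+\frac{q^2}{4}.$$

Initially $\Phi=\frac34n^2-n$. Consider a long step with $|T|=k$. Since $k<d+2$, we have $D\ge2b(k-2)z$. The number of queries in the step, divided by $z$, is therefore at least

$$mf-m(m+1)+2b(k-2)\;\ge\;kq+(m-k)f-4n .$$

The step lowers $f$ by $2k+1$ and $q$ by $3$. Hence it lowers $\Phi$ by an amount $\Delta\le kq+4n$. Its cost, divided by $z$, is thus at least

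$$\Delta+(m-k)f-8n .$$

If $k\le m/2$, this is at least $\Delta$, because $f\ge16n/m$. There are at most $n/m$ steps with $k>m/2$, since each lowers $f$ by more than $m$. Each of these costs at least $(\Delta-8n)z$.

When the long steps end, $f<16n/m$. The short steps then cost at least $\sum_{j=1}^b(2j-1)z=b^2z$, where

$$b^2=\frac{(q-f)^2}{4}\ge\Phi-qf\ge\Phi-\frac{16n^2}{m}.$$

The total cost is at least $(\frac34n^2-n-24n^2/m)z$. As $m\ge\sqrt n/2$, this exceeds the budget of the algorithm, which proves Claim 1.

Call a run *bad* if some query contains two special elements chosen after that query, or if the output contains the last special element. There are at most $n^2z$ queries, each with $n+1$ elements, and every choice has at least $z/n^2$ options. Together with Claim 1, this shows that a run is bad with probability at most

$$n^2z\cdot n^4\left(\frac{(n+1)n^2}{z}\right)^2+\frac{n^3}{z}=O_n(1/z).$$

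**Claim 2** *If the run is not bad, all answers agree with the final orientation.*

Only queries $S$ that belonged to the current family $U$ need checking. Such a query contains at most one special element $e$ chosen later. We show that either $B(S)=B^\circ(S)$, or the two sets differ only in the block of $e$, where $B(S)$ contains $e$, and $e$ did not lose this query. In both situations the answer was correct.

In a long step, $S$ cannot contain both $y$ and $g$. So $S\notin U'$, and Case 4 does not occur. Suppose first that $e\in Y_{\lambda^\circ}$. Then the query was made in the waiting period for this pair, so $e$ did not lose. Moreover, $\lambda=\lambda^\circ+1$ and $y\notin S$, which gives $B(S)=B^\circ(S)\cup\{e\}$.

Otherwise $\lambda=\lambda^\circ$. In Cases 1 and 2, we get $B(S)=B^\circ(S)$. In Case 3, we have $e=y$ and $B(S)=(B^\circ(S)\setminus\{a\})\cup\{y\}$. Since $\lambda\notin T$, the element $y$ did not lose.

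In a short step, $B(S)=B^\circ(S)$ unless $S\in U'$. If $S\in U'$, then $e=y$, which did not lose. The set $S$ misses the element chosen in the next step, if there is one. So again $B(S)=(B^\circ(S)\setminus\{a\})\cup\{y\}$. This proves Claim 2.

The last special element belongs to the global sink. With probability at least $1/2$, the adversary therefore produces an orientation on which the algorithm fails.

It remains to find a distribution that does not depend on the algorithm. A construction is described by its *pattern*, meaning the sequence of step types and sets $T$, and by the list of its $\kappa\le n^2$ chosen elements. The pattern determines $\kappa$, and the number $P$ of possible patterns is bounded in terms of $n$.

Draw a pattern uniformly, and then draw $\kappa$ independent uniform elements of $[N]$. If the result is not a valid construction, use any acyclic USO. A valid description has probability $N^{-\kappa}/P$ under this distribution. The adversary produces it with probability at most $(n^2/z)^\kappa=(n^3/N)^\kappa$. Hence every deterministic algorithm within the budget fails with probability at least

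$$\delta_n=\frac{1}{2Pn^{3n^2}}$$

under the fixed distribution. Averaging over the random choices of a randomized algorithm completes the proof. □

### 4.4 Expected Cost

**Theorem 4.4** *Every randomized algorithm that always finds the sink needs an expected number of at least $\frac14n(n+1)z-O_n(1)$ evaluations on some LP-induced USO.*

*Proof* For $t=1,\dots,n$, choose $e_t$ uniformly from the blocks that contain none of $e_1,\dots,e_{t-1}$. Put $I(S)=\{e_1,\dots,e_t\}$, where $e_t$ is the first of these elements missing from $S$, and $t=n$ if none is missing. This is an inspection rule.

To realize its orientation, number the blocks so that $e_t\in\Pi_t$. In (2), put $\ell_{e_t}(x)=e_t+x_{t-1}/(2N)$, where $x_0$ is a sufficiently negative constant, and put $\ell_j(x)=j$ for all other $j$. If $e_1,\dots,e_{t-1}\in J$, then $e_t$ is best in its block. Otherwise $1\le x^J_{t-1}<N+1$, and $e_t$ keeps its natural position. Every $A_J$ is triangular with unit diagonal and nonpositive off-diagonal entries. So $A_J^{-1}\mathbf 1>0$, and the orientation is LP-induced.

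By averaging, it suffices to consider a deterministic algorithm. We simulate at most $n^2z$ of its queries, in $n$ phases. In phase $t$, we answer using only $e_1,\dots,e_{t-1}$. The phase ends with the first query in which $e_t$ would lose, and that query is answered using $e_1,\dots,e_t$.

Fix $e_1,\dots,e_{t-1}$. The queries and the output that would occur if phase $t$ never ended are then determined. List the $(n-t+1)z$ candidates for $e_t$ in the order in which they would first lose, followed by those that would never lose. The position $L_t$ of $e_t$ in this list is uniform. Hence $\sum_tL_t$ has expectation at least $n(n+1)z/4$, and it never exceeds $n^2z$.

With probability $1-O_n(1/z)$, the following holds for all $t$: no query of phase $t$ contains two of $e_t,\dots,e_n$, and no output given in phase $t$ contains $e_t$. In this event all answers are correct, as in Claim 2, and the algorithm cannot stop before phase $n$ ends. It then makes at least $\sum_tL_t$ evaluations. □

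## 5 The Algorithms PRODUCT and RANDOMFACET

Both algorithms of [8] find $\operatorname{sink}(S)$ in the following way. Unless $S$ is a vertex, they choose a largest block $S_i$ and a random element $j$ in it. A *first call* computes $K=\operatorname{sink}(S\setminus\{j\})$, and one evaluation decides whether $j\in s(K)$. If so, a *second call* is made on $(S\setminus S_i)\cup\{j\}$.

PRODUCT chooses $j$ uniformly from $S_i$. RANDOMFACET also carries a vertex $J\subseteq S$ and chooses $j$ uniformly from $S_i\setminus J$. It passes $J$ to the first call and $K\triangleright j$ to the second.

### 5.1 The PRODUCT Algorithm

**Theorem 5.1** *On every grid USO, choosing a largest block minimizes the expected number of evaluations of PRODUCT. The minimum is over all rules for choosing a block of size at least two, including rules that know the orientation and the earlier random choices.*

*Proof* For a vector $d$ of block sizes with $d_i\ge2$ and a function $F$, put

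$$(P_iF)(d)=F(\dots,d_i-1,\dots)+\frac1{d_i}F(\dots,1,\dots),$$

where only coordinate $i$ is changed. The second call occurs exactly when $j\in\operatorname{sink}(S)$, which has probability $1/d_i$. So the expected cost $F$ of the largest-block rule satisfies $F=1+P_iF$ whenever block $i$ is largest.

We claim that $F\le1+P_kF$ at $d$ whenever $d_k\ge2$, and we use induction on $\sum_id_i$. Suppose that block $k$ is not largest, and let block $i$ be largest. It remains largest in both vectors produced by $P_k$. Therefore

$$1+P_kF=2+\frac1{d_k}+P_kP_iF .$$

On the other hand, the induction hypothesis gives

$$F=1+P_iF\le2+\frac1{d_i}+P_iP_kF .$$

The two operators commute and $d_i\ge d_k$, so the claim follows. A second induction now shows that every rule has expected cost at least $F$. □

For $n$ blocks of size $z$, the exact formula of [8, Theorem 3.3] gives $F/z\to\int_0^1(1-\ln\xi)^n\,d\xi-1=\lfloor e\,n!\rfloor-1$.

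### 5.2 The Algorithm RANDOMFACET

Ties between largest blocks may be broken by any deterministic or random rule that depends only on the vector of block sizes.

**Theorem 5.2** *Let $n\ge18$, and let $z$ be sufficiently large. There is a generic PGLCP with $n$ blocks of size at most $z$, and a start vertex, for which RANDOMFACET makes an expected number of at least $n!\,z/(12^nn^{17})$ edge evaluations.*

The instance has three groups of blocks, and the parity of each group controls the preferences of the next. Negative feedback around an odd cycle is also the mechanism in the examples of Stickney and Watson [15] and of Morris [12]. The underlying three-party Boolean rule appears in work on causal order as well [3].

*Proof* Put $m=\lfloor n/3\rfloor-5$ and $w=\lceil\sqrt{mz}\rceil$.

*The instance.* We first express parity by minima. For $0\le\sigma\le(2w-1)D$, let

$$u=\min_{k=0,2D,\dots,(2w-2)D}(k^2-2k\sigma),\qquad v=\min_{k=D,3D,\dots,(2w-1)D}(k^2-2k\sigma).$$

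If $\delta$ is the distance from $\sigma$ to $2D\mathbb Z$, then $u=\delta^2-\sigma^2$ and $v=(D-\delta)^2-\sigma^2$. Hence $\delta=(u-v+D^2)/(2D)$. Apply this with $D=w$, and then to the result with $D=1$. With four blocks of size $w$, we obtain an affine expression that equals $\sigma\bmod2$ for every integer $\sigma\in[0,mz]$.

For each *type* $\tau\in\mathbb Z_3$, introduce $m$ *main blocks*. Each has elements $0,\dots,z-1$ and the equation

$$x_i=\min_{0\le k<z}k\alpha_\tau .$$

Let $p_\tau$ be the parity expression applied to the sum of these $m$ variables. Add a block of size two with the equation

$$\alpha_{\tau+1}=\min\{1,\;2-3p_\tau+L(1-\alpha_\tau)\},$$

where $L$ is a large constant. This uses $3m+15$ blocks. Any remaining blocks are singletons with equation $x_i=0$.

To check property P, fix a vertex. The variables other than the $\alpha_\tau$ can be eliminated by a triangular system with unit diagonal. This leaves three equations $\alpha_{\tau+1}+\gamma_\tau\alpha_\tau=\text{const}$, where all $\gamma_\tau\ge0$ if $L$ is large enough. The determinant is $1+\gamma_0\gamma_1\gamma_2>0$. We also take $L$ so large that $\alpha_\tau=-1$ forces $\alpha_{\tau+1}=1$ in every subgrid.

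Suppose that $S$ contains all elements of the non-main blocks. Call a type *even* or *odd* according to the sum of $\min S_i$ over its main blocks. Substituting into the equations gives the following solutions.

- **(a)** If all types are even, then $\alpha_0=\alpha_1=\alpha_2=1$. The sink takes the minimum in every main block.
- **(b)** If only $\tau$ is odd, then $\alpha_{\tau+1}=-1$ and $\alpha_\tau=\alpha_{\tau+2}=1$. The sink takes the maximum in the main blocks of type $\tau+1$, and the minimum in the other main blocks.

Finally, perturb the constant terms generically. If the perturbation is small enough, the new sink $J$ of each subgrid has an unperturbed vector $x^J$ that solves the unperturbed system. The minimizers in the main blocks are unique in (a) and (b), so both descriptions of the sink remain valid.

*The recursion.* A call $(J,S)$ is a *$\tau$-call* if

- all non-main blocks are complete;
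- $J$ takes the maxima in the main blocks of type $\tau$ and the minima in the other main blocks;
- the two types other than $\tau$ are even.

We start with a $0$-call on the whole grid, where all types are even. A step that removes an element from a block of size $r$ belongs to *round $r$*. We consider only rounds $r>w$, so only main blocks are chosen.

The first call of a $\tau$-call is again a $\tau$-call. Call the step a *flip* if it changes the parity of type $\tau$. Suppose that a flip changes it from even to odd. By (a), the second call is made. By (b), that call is a $(\tau+1)$-call in which all types are even. We call it *productive*.

The initial call counts as productive of generation $0$. The productive calls that branch off the chain of first calls of a productive call of generation $k$ have generation $k+1$. Every productive second call fixes one main block, and the types take turns. So in generation $k$, the relevant type has $m_k=m-\lfloor k/3\rfloor$ unfixed blocks.

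Condition on the blocks chosen along the path from the initial call, and on the minima and maxima of all main blocks along this path. The other elements of each $S_i$ then form a uniformly random subset of the integers between its minimum and maximum. This follows by induction, since $J_i$ is always one of the two extremes.

Consider a step of a $\tau$-call on a block of type $\tau$ and size $r\ge3$. The minimum is removed with probability $1/(r-1)$. The probability that the gap to the next element equals $h$ is nonincreasing in $h$, so the gap is odd with probability at least $1/2$. The step is therefore a flip with probability at least $1/(2(r-1))$.

Flips alternate between the two parities. On every initial part of the chain of a productive call, at least half of the flips therefore yield productive calls.

*Counting.* Let $Z_k(r)$ be the expected number of productive calls of generation $k$ created in rounds larger than $r$, with $Z_0(r)=1$. The chain of each such call processes every unfixed main block once in round $r$. It follows that

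$$Z_{k+1}(r)\ge\frac{m_k}{4}\sum_{r'=r+1}^{z}\frac{Z_k(r')}{r'-1}\qquad(r>w).$$

Since $w=o(z)$, induction and Fatou's lemma give, for $0<\xi<1$,

$$\liminf_{z\to\infty}Z_k(\lceil\xi z\rceil)\ge\frac{(\ln(1/\xi))^k}{k!}\prod_{l<k}\frac{m_l}{4}.$$

Take $k=3m-1$. A productive call of this generation still has an unfixed main block, so its chain contributes an evaluation in every later round $r>w$. The expected total cost is thus at least $\sum_{r>w}Z_k(r)$. Since $\int_0^1(\ln(1/\xi))^k\,d\xi=k!$, the lower limit of this sum divided by $z$ is at least

$$\frac{(m!)^3}{4^{3m-1}}\ge\frac{4\,(3m)!}{12^{3m}}\ge\frac{4\,n!}{12^nn^{17}} .$$

Here we used $(3m)!\le27^m(m!)^3$ and $3m\ge n-17$. □
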